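\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{defin}{Definition}
\newenvironment{definition}{\begin{defin}\rm}{\end{defin}}
\newenvironment{proof}[1][Proof]{\noindent{\it #1.}}{\hfill$\diamond$\medskip}

\newcommand{\E}{\mathrm{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}

\begin{document}

\title{\bf A Counting Proof of Posterior Consistency\\ for the Projected P\'olya Tree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A nonparametric prior for circular data is obtained by drawing a bivariate distribution from a P\'olya tree and retaining only the law of the angle. Nieto-Barajas and N\'u\~nez-Antonio, who introduced this prior, showed that it is weakly consistent at every density with finite Kullback--Leibler divergence from the centring density, provided that the precision function satisfies $\sum_m\rho(m)^{-1/2}<\infty$. We give a short, self-contained proof. Its main step is the pigeonhole principle, applied to the predictive rule of the tree. It uses neither logarithmic moments of beta variables nor prior probabilities of Kullback--Leibler neighbourhoods. The proof only needs $\sum_m\rho(m)^{-1}<\infty$, and a few more lines reduce the condition to $\rho(m)\to\infty$.
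\end{abstract}

\section{Introduction}

A direction in the plane can be regarded as a bivariate observation whose length has been lost. Any model on $\mathbb{R}^2$ therefore gives a model on the circle, the projected normal being the best known example (Mardia and Jupp, 2000). Nieto-Barajas and N\'u\~nez-Antonio (2021) applied this construction to a P\'olya tree. Their Proposition 1 states that the resulting posterior is weakly consistent.

When observations from a P\'olya tree are seen in full, weak consistency follows from the tail-free property (Freedman, 1963; Fabius, 1964). That argument relies on the counts in the partition sets, which the angles do not determine. The usual alternative is the theorem of Schwartz (1965), which requires positive prior mass on all Kullback--Leibler neighbourhoods of the true density. For univariate trees this property was established by Lavine (1994), Barron et al.\ (1999) and Ghosal et al.\ (1999); see Ghosal and van der Vaart (2017, Chapter 7) for the condition $\sum_m\rho(m)^{-1}<\infty$. These proofs expand the logarithm of the random density as an infinite series and control its tail through logarithmic moments of beta variables. Watson et al.\ (2017) give related digamma calculations. Nieto-Barajas and N\'u\~nez-Antonio attach a latent length to each angle and indicate how to adapt the proof of Ghosal et al.\ (1999) to the plane.

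In this article we integrate the random density out from the start. What remains is an urn scheme with rational predictive probabilities. By the pigeonhole principle, every large sample contains a point that the other points predict almost as well as a given histogram does. Removing such points one at a time bounds the marginal likelihood from below, uniformly over all samples, and Hoeffding's inequality then gives consistency.

Several ingredients are borrowed. The use of latent lengths comes from the original paper, and the approximation of the true density by its histograms is common to the proofs above. The final change of measure is the argument of Schwartz (1965), in the form due to Barron (1988), who observed that a lower bound on the marginal likelihood can replace the condition on prior mass. Bounds that hold for every data sequence are familiar for finite Dirichlet mixtures in universal coding (Krichevsky and Trofimov, 1981; Willems et al., 1995). Our contribution is the counting argument of Lemma \ref{lem:count} and its refinement in Proposition \ref{prop:slow}, neither of which we have seen elsewhere.

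Section \ref{sec:pt} recalls the bivariate tree and its predictive rule. Section \ref{sec:ppt} describes the projection and states the result, which is proved in Section \ref{sec:post}. Section \ref{sec:further} contains two complements that the proof does not depend on, and Section \ref{sec:concl} closes with some remarks.

As for notation, $\mathrm{Be}$ and $\mathrm{Dir}$ stand for the beta and Dirichlet distributions, $S^n$ is the $n$-fold product of a measure $S$, $\theta(\bx)$ is the polar angle of $\bx\in\mathbb{R}^2$, and $\KL(p,q)=\int p\log(p/q)$, with $0\log 0=0$.

\section{P\'olya tree}
\label{sec:pt}

Let the centring measure $F_0$ be a product of two univariate distributions, with joint density $f_0$. Cutting each axis at its marginal quantiles of orders $j/2^m$ divides the plane into $4^m$ rectangles of $F_0$-probability $4^{-m}$. We call them the \emph{cells} of level $m$. The only cell of level $0$ is $\mathbb{R}^2$, and each cell has four \emph{children} at the next level. For a precision parameter $\alpha>0$ and a positive function $\rho$, write $a_m=\alpha\rho(m)$.

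\begin{definition}
\label{def:pt}
(Lavine, 1992; Nieto-Barajas and N\'u\~nez-Antonio, 2021). A random probability measure $F$ with mean $F_0$ is a bivariate P\'olya tree if, for each $m\ge1$ and each cell $B$ of level $m-1$, the branching probabilities $F(B'\mid B)$ of the four children $B'$ form a $\mathrm{Dir}(a_m,a_m,a_m,a_m)$ vector, and all these vectors are independent.
\end{definition}

The cells generate the Borel sets when the marginal distribution functions of $F_0$ are strictly increasing. In general they do so after deleting from each axis the countably many intervals on which its distribution function is constant. The deleted set is null for $F_0$, hence almost surely for $F$, and we ignore it.

Let $\bX_1,\bX_2,\ldots$ be independent draws from $F$, given $F$, and let $P_n$ be the marginal law of $(\bX_1,\ldots,\bX_n)$, with $P_0=1$. This law is exchangeable. Take cells $C_1,\ldots,C_n$ of a common level $L$, with repetitions allowed, and put $N(B)=\#\{i\le n:C_i\subset B\}$. Let $\mathbb{R}^2=B_0\supset B_1\supset\cdots\supset B_L=C_n$ be the cells leading to $C_n$, and let $N_m=N(B_m)$. Conditioning on $\bX_i\in C_i$ for $i<n$ leaves the Dirichlet vectors independent and adds the counts of these $n-1$ observations to their parameters. Taking means gives the usual predictive rule
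\begin{equation}
\label{eq:urn}
\frac{P_n(C_1\times\cdots\times C_n)}{P_{n-1}(C_1\times\cdots\times C_{n-1})}
=\prod_{m=1}^L\frac{a_m+N_m-1}{4a_m+N_{m-1}-1}.
\end{equation}

\section{Projected tree}
\label{sec:ppt}

The projected P\'olya tree is the random distribution of $\theta(\bX)$ when $\bX\sim F$. Only the angles $\Theta_i=\theta(\bX_i)$ are observed. We write $\Pi_n$ for any version of the posterior, that is, of the conditional law of $F$ given $\Theta_1,\ldots,\Theta_n$.

The original definition is in terms of finite trees of growing depth, so we recall why the two descriptions agree when $\sum_m1/a_m<\infty$ (Kraft, 1964). Let $Y_m(\bx)\sim\mathrm{Be}(a_m,3a_m)$ be the branching probability of the cell of level $m$ containing $\bx$. The tree of depth $L$ has density $h_Lf_0$, where $h_L=\prod_{m\le L}4Y_m$. For each $\bx$ this product is a martingale in $L$, with bounded second moment $\prod_{m\le L}\{1+3/(4a_m+1)\}$. It thus converges almost surely and in mean square to a limit $h(\bx)$, and $hf_0$ is a density of $F$. The projected densities of the finite trees then converge in $L^1$ to
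$$f(\theta)=\int_0^\infty (hf_0)(r\cos\theta,r\sin\theta)\,r\dd r,$$
and Bayes' formula with likelihood $\prod_if(\Theta_i)$ gives a version of $\Pi_n$. We denote the projected centring density by $\bar f_0(\theta)=\int_0^\infty f_0(r\cos\theta,r\sin\theta)\,r\dd r$.

\begin{proposition}
\label{prop:main}
Suppose that $\sum_m\rho(m)^{-1}<\infty$, and let $f^*$ be any density on the circle with $\KL(f^*,\bar f_0)<\infty$. If $\Theta_1,\Theta_2,\ldots$ are independent with density $f^*$ then, almost surely, $\Pi_n(f\in U)\to1$ for every weak neighbourhood $U$ of $f^*$.
\end{proposition}

This contains Proposition 1 of Nieto-Barajas and N\'u\~nez-Antonio (2021), because $\sum_m\rho(m)^{-1/2}<\infty$ implies $\sum_m\rho(m)^{-1}<\infty$. They write the condition on $f^*$ as $\KL(f^*,f_0)<\infty$. If this is read as a condition on some bivariate density with angular marginal $f^*$, it still implies ours, since marginalisation cannot increase the divergence.

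\section{Posterior consistency}
\label{sec:post}

\subsection{Marginal likelihood}

By a \emph{histogram of level $M$} we mean a probability measure whose density with respect to $F_0$ is constant on each cell of level $M$. At deeper levels it divides the mass of each cell equally among the four children. Put $\tau_M=\sum_{m>M}1/a_m$, so that $\tau_M\to0$.

\begin{lemma}
\label{lem:count}
Let $S$ be a histogram of level $M$ and let $\epsilon>\tau_M$. Then $S^n\le e^{n\epsilon}P_n$, as measures, for all large $n$.
\end{lemma}

\begin{proof}
Let $\sigma$ be the smallest nonzero $S$-probability of a cell of level $M$, and set
$$\eta_n=\tau_M+\sum_{m=1}^M\frac{3a_m+1}{a_m+\lceil n\sigma\rceil-1}.$$
We show by induction on $n$ that, for cells $C_1,\ldots,C_n$ of any common level $L\ge M$,
\begin{equation}
\label{eq:cells}
S(C_1)\cdots S(C_n)\le e^{\eta_1+\cdots+\eta_n}\,P_n(C_1\times\cdots\times C_n).
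\end{equation}
This suffices. Indeed, finite disjoint unions of such products form a generating algebra, so the inequality extends to all Borel sets by the monotone class theorem, and $\eta_n\to\tau_M<\epsilon$.

The case $n=0$ is trivial. For $n\ge1$ we may assume that every $S(C_i)$ is positive. Call a cell $B$ occupied if $N(B)\ge1$. Over the occupied children $B'$ of an occupied cell $B$ of level less than $L$, the fractions $N(B')/N(B)$ add up to one, while the probabilities $S(B'\mid B)$ add up to at most one. So some fraction is at least the corresponding probability. Descending from the root in this way, we find occupied cells $B_0\supset\cdots\supset B_L$ whose counts satisfy
$$N_m\ge q_mN_{m-1},\qquad\mbox{where } q_m=S(B_m\mid B_{m-1})>0.$$
The cell $B_L$ is one of the $C_i$, and by exchangeability we may take it to be $C_n$. Since $S(C_n)=q_1\cdots q_L$, the ratio of $S(C_n)$ to the predictive probability \eqref{eq:urn} is $w_1\cdots w_L$, where
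\begin{equation}
\label{eq:w}
w_m=\frac{q_m(4a_m+N_{m-1}-1)}{a_m+N_m-1}\le 1+\frac{(4q_m-1)a_m+1-q_m}{a_m+N_m-1}.
\end{equation}
For $m>M$ we have $q_m=1/4$ and $N_m\ge1$, so the last fraction is at most $1/a_m$. For $m\le M$ its numerator is at most $3a_m+1$, and $N_m\ge nS(B_m)\ge n\sigma$. Hence $w_1\cdots w_L\le e^{\eta_n}$, and \eqref{eq:cells} follows from the case $n-1$.
\end{proof}

\subsection{Proof of the main result}

We use the inequality of Hoeffding (1963): the average of $n$ independent variables with values in $[0,1]$ differs from its mean by more than $t$ with probability at most $2e^{-2nt^2}$.

\medskip
\begin{proof}[Proof of Proposition \ref{prop:main}]
Fix $t>0$ and a continuous function $\phi$ from the circle to $[0,1]$, and put $\epsilon=t^2/2$.

We first move the true density to the plane. Let $G$ have density $u(\bx)=f^*(\theta(\bx))/\bar f_0(\theta(\bx))$ with respect to $F_0$. Under $F_0$ the angle has density $\bar f_0$, and $f^*$ vanishes almost everywhere on $\{\bar f_0=0\}$. Therefore $G$ is a probability measure under which the angle has density $f^*$, and $\int u\log u\dd F_0=\KL(f^*,\bar f_0)<\infty$. We may thus regard the data as the angles of independent draws $\bX_i$ from $G$.

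Next we choose a histogram. Let $u_M=G(B)/F_0(B)$ on each cell $B$ of level $M$. By the martingale convergence theorem, $u_M\to u$ almost everywhere with respect to $F_0$. Since $y\log y\ge-1$, Fatou's lemma shows that, for all large $M$,
\begin{equation}
\label{eq:approx}
\int\log(u/u_M)\dd G=\int u\log u\dd F_0-\int u_M\log u_M\dd F_0<\epsilon.
\end{equation}
Fix such an $M$ with $\tau_M<\epsilon$. Let $S$ be the histogram with density $u_M$, and put $\Lambda_n=\prod_{i\le n}u_M(\bX_i)/u(\bX_i)$. By \eqref{eq:approx} and the strong law of large numbers, $e^{n\epsilon}\Lambda_n\to\infty$ almost surely.

Now let $\bar\phi_n=n^{-1}\sum_{i\le n}\phi(\Theta_i)$ and consider
$$Z_n=\Pi_n\left(\left|\int\phi f-\bar\phi_n\right|>t\right),$$
which is a function of $(\bX_1,\ldots,\bX_n)$ through the angles. Its $P_n$-expectation is the probability of the displayed event under the Bayesian model. Hoeffding's inequality, applied conditionally on $F$, bounds this probability by $2e^{-2nt^2}$. By Lemma \ref{lem:count}, for all large $n$,
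$$\E_G\left(e^{n\epsilon}\Lambda_nZ_n\right)\le e^{n\epsilon}\int Z_n\dd S^n\le e^{2n\epsilon}\int Z_n\dd P_n\le 2e^{-nt^2}.$$
The right side is summable, so $e^{n\epsilon}\Lambda_nZ_n\to0$, and hence $Z_n\to0$, almost surely. Since also $\bar\phi_n\to\int\phi f^*$, we obtain
$$\Pi_n\left(\left|\int\phi f-\int\phi f^*\right|>2t\right)\to0\quad\mbox{almost surely.}$$
Finally, let $t$ range over the positive rationals and $\phi$ over a countable uniformly dense family. Every weak neighbourhood of $f^*$ contains a finite intersection of the sets $\{|\int\phi f-\int\phi f^*|\le2t\}$, which proves the result.
\end{proof}

\section{Further properties}
\label{sec:further}

\subsection{Slowly growing precision and finite trees}

The same count allows us to drop summability. The tree need not then have a density, so we let $f$ denote the law of the angle under $F$, and $\int\phi f$ the integral of $\phi$ with respect to it. Section \ref{sec:post} did not use a density for $F$.

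\begin{proposition}
\label{prop:slow}
Proposition \ref{prop:main} holds with $\sum_m\rho(m)^{-1}<\infty$ replaced by $\rho(m)\to\infty$. Under this condition it also holds if the prior used with $n$ observations is the finite tree of depth $L_n$, for any deterministic sequence $L_n\to\infty$.
\end{proposition}

\begin{proof}
Summability was used only to bound $\prod_{M<m\le L}w_m$. For $m>M$, \eqref{eq:w} gives
$$w_m=1+\frac{N_{m-1}-4N_m+3}{4(a_m+N_m-1)}\le1+\frac{1}{a_m+N_m-1}.$$
The counts are positive integers, so $w_m>1$ forces $N_{m-1}\ge4N_m-2\ge2N_m$. Listing the levels $m>M$ with $w_m>1$ from the deepest upwards, their counts $N_m$ are therefore at least $1,2,4,\ldots$. With $b_M=\inf_{m>M}a_m$, it follows that Lemma \ref{lem:count} holds with
$$\tau_M=\sum_{j=0}^\infty\frac{1}{b_M+2^j-1}.$$
This tends to zero by dominated convergence, and the rest of the proof is unchanged.

For a finite tree of depth $L\ge M$, the cells of level $L$ have the same joint probabilities as before, so \eqref{eq:cells} holds for them. On each product of these cells both $S^n$ and the marginal law are multiples of $F_0^n$. Thus Lemma \ref{lem:count} holds with a threshold for $n$ that does not depend on $L$, and we may take $L=L_n$.
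\end{proof}

The doubling of the counts is the same device that bounds the number of light edges on a path in the tree decomposition of Sleator and Tarjan (1983).

\subsection{Kullback--Leibler support}

The earlier proofs show along the way that the prior charges every Kullback--Leibler neighbourhood of $f^*$. We have not needed this property. For completeness, we recover it under the conditions of Proposition \ref{prop:main}. We split the tree at level $M$ as those proofs do, but use a reciprocal moment in place of the logarithmic ones.

For $a_m>1$ we have $\E\{1/(4Y_m)\}=1+3/(4a_m-4)$. Given $\epsilon>0$, take $M$ so large that \eqref{eq:approx} holds and the product of these moments over $m>M$ is at most $e^\epsilon$. The event $A=\{h_M>e^{-\epsilon}u_M\mbox{ on every cell of level }M\}$ is an open condition on finitely many Dirichlet vectors. It is satisfied by $h_M=e^{-\epsilon}u_M+1-e^{-\epsilon}$, so it has positive probability. Independence of the levels and Fatou's lemma give $\E\{\int(u_M/h)\dd G\mid A\}\le e^{2\epsilon}$. Hence $\int(u_M/h)\dd G\le e^{2\epsilon}$ with positive probability. On that event, marginalisation and Jensen's inequality yield
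$$\KL(f^*,f)\le\int\log(u/h)\dd G<\epsilon+\log\int(u_M/h)\dd G\le3\epsilon.$$

\section{Concluding remarks}
\label{sec:concl}

We have derived weak consistency of the projected P\'olya tree from its predictive rule. The only estimate specific to the prior is the rational inequality \eqref{eq:w}. Because the resulting bound holds for every configuration of points in the plane, the unobserved lengths cause no additional difficulty.

For $\rho(m)=m^\delta$, the original condition requires $\delta>2$. Proposition \ref{prop:main} covers $\delta>1$, which includes the value $1.1$ that Nieto-Barajas and N\'u\~nez-Antonio use in their data analyses, and Proposition \ref{prop:slow} covers every $\delta>0$. Neither result concerns trees of fixed depth.

The dimension plays no essential role. With $2^k$ children in place of four, and $3a_m+1$ replaced by $(2^k-1)a_m+1$ in $\eta_n$, Section \ref{sec:post} applies to the projected trees in $\mathbb{R}^k$ of Nieto-Barajas (2022). We have not settled whether consistency persists for bounded $\rho$, or for densities with $\KL(f^*,\bar f_0)=\infty$.

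\section*{References}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\small
\item Barron, A.R. (1988). The exponential convergence of posterior probabilities with implications for Bayes estimators of density functions. Technical report, University of Illinois.
\item Barron, A., Schervish, M.J. and Wasserman, L. (1999). The consistency of posterior distributions in nonparametric problems. {\it Annals of Statistics} {\bf 27}, 536--561.
\item Fabius, J. (1964). Asymptotic behavior of Bayes' estimates. {\it Annals of Mathematical Statistics} {\bf 35}, 846--856.
\item Freedman, D.A. (1963). On the asymptotic behavior of Bayes' estimates in the discrete case. {\it Annals of Mathematical Statistics} {\bf 34}, 1386--1403.
\item Ghosal, S., Ghosh, J.K. and Ramamoorthi, R.V. (1999). Consistent semiparametric Bayesian inference about a location parameter. {\it Journal of Statistical Planning and Inference} {\bf 77}, 181--193.
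\item Ghosal, S. and van der Vaart, A. (2017). {\it Fundamentals of Nonparametric Bayesian Inference}. Cambridge University Press.
\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. {\it Journal of the American Statistical Association} {\bf 58}, 13--30.
\item Kraft, C.H. (1964). A class of distribution function processes which have derivatives. {\it Journal of Applied Probability} {\bf 1}, 385--388.
\item Krichevsky, R.E. and Trofimov, V.K. (1981). The performance of universal encoding. {\it IEEE Transactions on Information Theory} {\bf 27}, 199--207.
\item Lavine, M. (1992). Some aspects of P\'olya tree distributions for statistical modelling. {\it Annals of Statistics} {\bf 20}, 1222--1235.
\item Lavine, M. (1994). More aspects of P\'olya tree distributions for statistical modelling. {\it Annals of Statistics} {\bf 22}, 1161--1176.
\item Mardia, K.V. and Jupp, P.E. (2000). {\it Directional Statistics}. Wiley.
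\item Nieto-Barajas, L.E. (2022). Multivariate and regression models for directional data based on projected P\'olya trees. arXiv:2204.12635.
\item Nieto-Barajas, L.E. and N\'u\~nez-Antonio, G. (2021). Projected P\'olya tree. {\it Journal of Computational and Graphical Statistics} {\bf 30}. arXiv:1902.06020.
\item Schwartz, L. (1965). On Bayes procedures. {\it Zeitschrift f\"ur Wahrscheinlichkeitstheorie und Verwandte Gebiete} {\bf 4}, 10--26.
\item Sleator, D.D. and Tarjan, R.E. (1983). A data structure for dynamic trees. {\it Journal of Computer and System Sciences} {\bf 26}, 362--391.
\item Watson, J., Nieto-Barajas, L. and Holmes, C. (2017). Characterising variation of nonparametric random probability measures using the Kullback--Leibler divergence. {\it Statistics} {\bf 51}. arXiv:1411.6578.
\item Willems, F.M.J., Shtarkov, Y.M. and Tjalkens, T.J. (1995). The context-tree weighting method: basic properties. {\it IEEE Transactions on Information Theory} {\bf 41}, 653--664.
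\end{list}

\end{document}
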